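\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bp}{\mathbf p}
\newcommand{\md}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\id}{\mathrm{id}}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\step}[1]{\medskip\noindent\emph{Step #1.}}

\begin{document}

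\title{Time-Periodic First-Order HJBI Equations with Power Growth: Vanishing Discount Convergence for All Smooth Potentials Characterizes Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vanishing discount limit for first-order Hamilton--Jacobi--Bellman--Isaacs equations on the torus with time-periodic coefficients and discount rate. The Hamiltonian is smooth and satisfies superlinear power growth bounds in the gradient. We prove that the discounted solutions, corrected by the ergodic constant, converge for every smooth time-periodic potential if and only if the Hamiltonian is convex in the gradient. Sufficiency is a time-periodic form of the theorem of Davini, Fathi, Iturriaga and Zavidovique. The new result is necessity: a failure of convexity at a single point, however slight, yields a $C^\infty$ potential for which the discounted solutions are bounded and do not converge. In dimension at least two, even the difference between the values at two states fails to converge. The proof constructs an invariant torus of characteristics, amplifies the non-convexity along one periodic orbit, and concludes by barriers and Baire's theorem. Finally, each counterexample is transferred to the lower value of a deterministic zero-sum game with compact control sets and state-independent dynamics.
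\end{abstract}

\section{Introduction}

The value of an infinite horizon zero-sum differential game solves a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation, and it is the discount that makes the bounded solution unique. Huang and Wei \cite{HW} proved this characterization for stochastic recursive games whose coefficients and discount rate depend on time. The diffusion may vanish, but the discount rate must stay above a positive constant, and their estimates degenerate as this constant tends to zero. It is therefore natural to ask which non-autonomous games have a well defined limit when the players become patient.

For autonomous problems with discount rate $\la$ and value $W_\la$, the question has been studied at two levels. The first concerns the long-run average $\la W_\la$; see Cannarsa and Quincampoix \cite{CQ}, Li and Zhao \cite{LZ}, and Buckdahn, Li and Zhao \cite{BLZ}. For coercive equations on the torus, $\la W_\la$ tends to a constant $c$, and one passes to the second level, the convergence of $W_\la-c/\la$. This term measures the advantage of one initial state over another. Its limit points solve an undiscounted equation, which may have many solutions. Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ,DFIZ2} proved that the whole family converges when the Hamiltonian is convex in the gradient, that is, when there is only one player. Second-order versions are due to Mitake and Tran \cite{MT} and to Ishii, Mitake and Tran \cite{IMT}. For recent developments of the convex theory, see \cite{Davini,MNT,NZ}.

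Much less is known with two players. Gomes, Mitake and Tran \cite{GMT} proved convergence for some non-convex autonomous Hamiltonians, including a class of strictly quasi-convex ones. Ziliotto \cite{Ziliotto} constructed a continuous coercive Hamiltonian in one dimension for which convergence fails, and Ishii \cite{Ishii} gave a counterexample for monotone systems. In these examples the nonlinearity is designed to oscillate. They leave open whether convergence holds for a given smooth non-convex Hamiltonian, or at least for one that is convex outside a very small set.

We answer this question for the time-periodic equation
\begin{equation}\label{eq}
\partial_tW-\la\rho(t)W+H(t,x,DW)+V(t,x)=0,\qquad (t,x)\in\T\times\T^n .
\end{equation}
Here $\rho$ is smooth and positive, and $H$ is smooth and satisfies the power growth condition {\bf(H1)} below. The potential $V$ is the part of the running payoff that does not depend on the controls. Theorem \ref{main} states that $W_\la-c/\la$ converges for every smooth $V$ \emph{if and only if} $H$ is convex in the gradient. For every non-convex $H$ in this class there is a $C^\infty$ potential for which $W_\la$ is bounded and does not converge. If $n\ges2$, then at every time $W_\la$ converges at one state and diverges at another, so no additive normalization restores convergence. Thus convexity is the exact hypothesis for the theorem of \cite{DFIZ} once the payoff may depend on time. In particular, quasi-convexity no longer suffices.

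We obtain $V$ by first choosing a smooth function and its characteristic flow. The flow has an invariant two-dimensional torus, whose return map has two arcs of fixed points joined in a cycle. Near one arc the equation behaves like a convex one. Near the other, we compress the orbits while they cross the region where $H$ is not convex, so that this short passage dominates the whole period. The asymptotic level of $W_\la$ on the torus then depends on which arc is much shorter than the other. Either arc can be shortened by an arbitrarily small smooth perturbation, and Baire's theorem gives a potential for which the level oscillates. Barriers isolate the torus from the rest of the space.

Competition between two slow transitions is also the source of oscillation in the stochastic games of Vigeral \cite{Vigeral} and Sorin and Vigeral \cite{SV}, and in \cite{Ziliotto}. Cycles without time averages are classical in dynamics \cite{Takens}. Our contribution is to produce such a mechanism from an arbitrary non-convex Hamiltonian, by choosing only a smooth potential.

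Section 2 treats the discounted equation, the convex case and some preliminaries on characteristics. Section 3 constructs the torus and the barriers. Section 4 proves the main theorem and applies it to differential games.

\section{Discounted Equations and Their Characteristics}

Let $\T=\R/\mathbb Z$ and $n\ges1$. Functions on $\T^{1+n}$ are identified with periodic functions of $z=(t,x)$, and $D$ denotes the spatial gradient. Arcs of $\T$ always have positive length. The following conditions are in force throughout.
\begin{itemize}
\item[\bf(H1)] $H\in C^\infty(\T^{1+n}\times\R^n)$, and there are $m>1$ and $C\ges1$ such that
$$
C^{-1}|p|^m-C\les H(t,x,p)\les C(1+|p|^m),\qquad |\partial_tH|+|D_xH|\les C(1+|p|^m).
$$
\item[\bf(H2)] $\rho\in C^\infty(\T)$, $\rho_0:=\min\rho>0$, and $\int_0^1\rho\md t=1$.
\end{itemize}
The last normalization only rescales $\la$. We write
$$
\cH[w]:=\partial_tw+H(t,x,Dw).
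$$
For nonsmooth $w$, inequalities are understood in the viscosity sense, with the sign convention of \cite{HW}. Thus $\cH[w]\les f$ means that $\cH[\psi]\les f$ at local minima of $w-\psi$ for smooth $\psi$, and $\cH[w]\ges f$ is tested at local maxima. A supersolution of \eqref{eq} satisfies $\cH[w]+V\les\la\rho w$, and a subsolution satisfies the reverse inequality.

\begin{lemma}\label{comparison}
Let $V$ be continuous and $\la>0$. Every bounded upper semicontinuous subsolution of \eqref{eq} lies below every bounded lower semicontinuous supersolution, and \eqref{eq} has a unique continuous solution $W_\la$.

If $H$ is convex in $p$, and continuous functions $w_i,f_i$ satisfy $\cH[w_i]\les f_i$ for $i=1,2$, then $\cH[\theta w_1+(1-\theta)w_2]\les\theta f_1+(1-\theta)f_2$ for $0<\theta<1$.
\end{lemma}

\begin{proof}
We double the variables as in \cite{CIL}. Suppose that $q+H(z',p)\les C$ and $|q|\les C(1+|z-z'|/\eps)$. Then {\bf(H1)} gives $|p|^m\les C(1+|z-z'|/\eps)$, and hence
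\begin{equation}\label{doubling}
|H(z,p)-H(z',p)|\les C\big(|z-z'|+|z-z'|^2/\eps\big).
\end{equation}
At the extremal points below, the right-hand side tends to zero with $\eps$.

For a subsolution $w_1$ and a supersolution $w_2$, maximize $w_1(z)-w_2(z')-|z-z'|^2/(2\eps)$. The supersolution inequality allows us to apply \eqref{doubling} with $(q,p)=(z-z')/\eps$. Subtracting the two viscosity inequalities gives $w_1\les w_2$. Constants provide a subsolution and a supersolution, so Perron's method gives existence.

For the last assertion, let $\theta w_1+(1-\theta)w_2-\psi$ have a strict local minimum at $\bar z$, and minimize
$$
\theta(w_1-\psi)(z)+(1-\theta)(w_2-\psi)(z')+|z-z'|^2/(2\eps)
$$
near $(\bar z,\bar z)$. The weighted average of the two space-time test gradients tends to the gradient of $\psi$ at $\bar z$. Move the second inequality from $z'$ to $z$ by \eqref{doubling}, and use convexity.
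\end{proof}

We shall use comparison in the following form: for continuous $Z$ and $\eps\ges0$,
\begin{equation}\label{error}
\begin{aligned}
\cH[Z]+V-\la\rho Z\les\eps\quad&\Longrightarrow\quad W_\la\les Z+\eps/(\la\rho_0),\\
\cH[Z]+V-\la\rho Z\ges-\eps\quad&\Longrightarrow\quad W_\la\ges Z-\eps/(\la\rho_0).
\end{aligned}
\end{equation}
In particular, for fixed $\la$, the map $V\mapsto W_\la$ is continuous in the supremum norm.

The next statement is the time-periodic form of the theorem in \cite{DFIZ}. We claim no novelty for it, and include a proof under our assumptions.

\begin{proposition}\label{convex}
If $H$ is convex in $p$ and $V$ is continuous, then there is $c\in\R$ such that $W_\la-c/\la$ converges uniformly as $\la\downarrow0$.
\end{proposition}

\begin{proof}
Comparison with constants gives $|\la W_\la|\les C$. By {\bf(H1)} and Young's inequality,
$$
\partial_tW_\la+v\cdot DW_\la\les C(1+|v|^{m/(m-1)}),\qquad v\in\R^n .
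$$
Integration along segments of duration between $1$ and $2$ bounds the oscillation of $W_\la$ on $\T^{1+n}$, uniformly in $\la$.

We now use the estimate of Cannarsa and Cardaliaguet \cite{CC}. It concerns continuous viscosity solutions of the forward equation $\partial_tw+F(t,x,Dw)=0$ on $(0,3)\times\R^n$, where $F$ is continuous and $C^{-1}|p|^m-C\les F\les C(1+|p|^m)$ with $m>1$. If $|w|\les C$, then $w$ is H\"older continuous on $[1,2]\times\R^n$, with exponent and constant depending only on $n,m,C$. Applied to $W_\la(0,0)-W_\la(-t,x)$, this shows that the family $(W_\la)$ is equicontinuous.

A subsequential limit gives $c\in\R$ and a continuous solution of $\cH[w]+V=c\rho$. Comparison with this solution shows that $w_\la:=W_\la-c/\la$ is bounded. Let $w$ be any limit point of $(w_\la)$; it solves the same equation. For $\la<\mu$, put $Z=(1-\la/\mu)w+(\la/\mu)w_\mu$. By Lemma \ref{comparison},
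$$
\cH[Z]+V-c\rho\les\la\rho w_\mu\les\la\rho\big(Z+\|w-w_\mu\|_\infty\big).
$$
Hence $w_\la\les w+2\|w-w_\mu\|_\infty$. Letting $\mu\downarrow0$ along a sequence with $w_\mu\to w$, we see that every limit point is at most $w$. Since $w$ was arbitrary, the limit point is unique.
\end{proof}

From now on $H$ need not be convex. We call $(t,x,v)$ \emph{regular} if $p\mapsto H(t,x,p)-v\cdot p$ has a unique minimizer $\bp(t,x,v)$, and $H_{pp}$ is positive definite there. Let $\cG$ be the set of regular triples, and put
$$
\cE:=\{(t,x,\bp(t,x,v)):(t,x,v)\in\cG\},\qquad \alpha:=\min\{m,2\},
$$
$$
R(t,x,p,q):=H(t,x,p+q)-H(t,x,p)-H_p(t,x,p)\cdot q .
$$

\begin{lemma}\label{regular}
{\rm(i)} The sets $\cG$ and $\cE$ are open, $\bp$ is smooth, and for each $(t,x)$ the triple $(t,x,v)$ is regular for almost every $v$. For $p$ in a bounded set, $R\ges-C|q|^2$ for all $q$, and $R\ges c|q|^\alpha$ for large $|q|$. For $(t,x,p)$ in a compact subset of $\cE$,
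$$
R(t,x,p,q)\ges c\min\{|q|^2,|q|^\alpha\},\qquad q\in\R^n .
$$
Here $c,C>0$ depend on the respective sets.

{\rm(ii)} If $H(t_0,x_0,\cdot)$ is not convex, then there is $p_0$ such that $H_{pp}(t_0,x_0,p_0)$ is invertible and has a negative eigenvalue.
\end{lemma}

\begin{proof}
(i) The minimizer is unique wherever the convex conjugate of $H(t,x,\cdot)$ is differentiable. It is nondegenerate if $v$ is a regular value of $H_p(t,x,\cdot)$. Both conditions hold almost everywhere, the second by Sard's theorem. Openness and smoothness follow from superlinearity and the implicit function theorem. The bounds on $R$ follow from Taylor's formula for small $q$, from {\bf(H1)} for large $q$, and from compactness in between.

(ii) We use a classical argument on degenerate Hessians; compare \cite{HN}. Write $F=H(t_0,x_0,\cdot)$. Let $k$ be the largest rank of $D^2F$ on the nonempty open set where it has a negative eigenvalue, and let $N$ be the open subset on which this rank is attained. Suppose that $k<n$.

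Near a point of $N$, the image of $DF$ is a $k$-dimensional manifold. The tangent space of a fiber is $\ker D^2F$. By symmetry of $D^2F$, this is the normal space of the image manifold, and so it is constant along the fiber. The fibers are therefore locally affine. Choose a smooth unit vector field $e(p)\in\ker D^2F(p)$ near some $\bar p\in N$. Then $DF(p+\tau e(p))=DF(p)$ as long as the segment stays in $N$. Differentiation in $p$ gives
$$
D^2F\big(\bar p+\tau e(\bar p)\big)\big(I+\tau De(\bar p)\big)=D^2F(\bar p).
$$
If the ray had a first exit point from $N$, this identity would persist there. The rank would then equal $k$ on the closed segment, so the signature would be constant on it, and the exit point would belong to $N$. Hence the whole ray lies in $N$, and $F$ is affine on it. This contradicts {\bf(H1)}.
\end{proof}

A \emph{regular path} is a continuous piecewise smooth curve $\gamma$ in $\R^n$ such that $(t,\gamma,\dot\gamma)\in\cG$ on each closed piece. An \emph{admissible pair} is a smooth pair $(\gamma,p)$ with $\dot\gamma=H_p(t,\gamma,p)$. No equation is imposed on $p$, because the potential will be chosen later.

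\begin{lemma}\label{paths}
{\rm(i)} Every $C^1$ curve on a compact interval is a uniform limit of regular paths with the same endpoints.

{\rm(ii)} Let $\gamma_0$ be a regular path, and let $p_0\in\R^n$. Call a \emph{window} an interval of length $\tau$ centered at a break time of $\gamma_0$. There are $C>0$ and a compact set $\cK\subset\cE$ such that, for every small $\tau$, some admissible pair satisfies
$$
|\gamma-\gamma_0|\les C\tau,\qquad |p|\les C,\qquad (t,\gamma,p)\in\operatorname{int}\cK\ \text{ outside the windows},
$$
and equals $(\gamma_0,\bp(\cdot,\gamma_0,\dot\gamma_0))$ near both endpoints. One may also require $p=p_0$ at one given break time.
\end{lemma}

\begin{proof}
(i) At each point of the curve, choose $n+1$ regular velocities whose convex hull contains the velocity of the curve in its interior. They remain regular nearby. By compactness, each chord of a sufficiently fine partition can be replaced by a polygon with such velocities.

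(ii) For $x$ near $\gamma_0(t)$, put $\Pi(t,x)=\bp(t,x,\dot\gamma_0(t))$ outside the windows. Extend $\Pi$ smoothly across the windows by interpolation, with a bound independent of $\tau$ and with the value $p_0$ at the given break time. Solve $\dot\gamma=H_p(t,\gamma,\Pi(t,\gamma))$ from the initial point of $\gamma_0$, and set $p=\Pi(t,\gamma)$. Then $\gamma-\gamma_0=O(\tau)$, and this difference is constant between windows. Remove it by a fixed cutoff on the last piece, and redefine $p=\bp(t,\gamma,\dot\gamma)$ there.
\end{proof}

\section{Invariant Tori and Barriers for Non-Convex Hamiltonians}

Throughout this section $H(t_0,x_0,\cdot)$ is not convex for some $(t_0,x_0)$. For a smooth function $u$, an \emph{orbit} of $u$ is a solution of
$$
\dot\xi=\beta_u(t,\xi),\qquad \beta_u(t,x):=H_p(t,x,Du(t,x)).
$$

\begin{proposition}\label{torus}
After a translation of time, there exist $u\in C^\infty(\T^{1+n})$, an embedded torus $\Sigma=\{(t,X(t,s)):(t,s)\in\T^2\}$ with trivial normal bundle, and a set $\Gamma$ disjoint from $\Sigma$, with the following properties. The set $\Gamma$ is the graph of a $1$-periodic orbit $\gamma$ if $n\ges2$, and is empty if $n=1$.
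\begin{itemize}
\item[\rm(a)] $\Sigma$ is a union of orbits $X(t,h_t(s))$. For some $t_1\in(0,1)$, $h_t=\id$ on $[0,t_1]$. The return map $f=h_1$ has a lift with $f(s)\ges s$, and equality holds exactly on a closed arc $P$ containing $0$ in its interior.
\item[\rm(b)] There are an open arc $P^*\supset P$ and times $t_\pm\in(0,t_1)$ such that, on $\{t_\pm\}\times\overline{P^*}$, the matrix $A:=H_{pp}(t,X,Du)$ is invertible and $\pm\langle A^{-1}X_s,X_s\rangle>0$.
\item[\rm(c)] The integral of $\rho u$ over one period vanishes along $X(t,h_t(0))$ and, if $n\ges2$, along $\gamma$.
\item[\rm(d)] If $n\ges2$, there is a positive $K\in C^\infty(\T)$ such that, for every orbit $\xi$ in $\Sigma\cup\Gamma$, lifted to $\R^n$,
$$
\cH\big[u-K(t)|x-\xi(t)|^2\big]-\cH[u]\ges8|x-\xi(t)|^2\qquad\text{whenever }|x-\xi(t)|\les\sqrt n .
$$
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} We construct a central orbit and prepare the function $K$. Take $p_0$ from Lemma \ref{regular}(ii). Lemma \ref{paths}(i) gives a $1$-periodic regular path through $(t_0,x_0)$, and we count $t_0$ among its break times. Apply Lemma \ref{paths}(ii) on a period whose endpoints are not break times. We obtain $1$-periodic admissible pairs $(\gamma,p)$ with $p(t_0)=p_0$. For small $\tau$, the gaps between consecutive windows have length at least some fixed $\ell>0$. Let $u_0$ be $p(t)\cdot(x-\gamma(t))$ multiplied by a fixed cutoff around $\gamma(t)$. Then $Du_0=p(t)$ near $\gamma$, the curve $\gamma$ is an orbit of $u_0$, and the spatial $C^2$ norm of $u_0$ is bounded independently of $\tau$.

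For any smooth $u$ and any orbit $\xi$ of $u$, let $E$ denote the left-hand side in (d). With $q=-2K(x-\xi)$,
$$
E=-K'|x-\xi|^2+R(t,x,Du,q)+\big(\beta_u(t,x)-\beta_u(t,\xi)\big)\cdot q .
$$
The last term is at least $-CK|x-\xi|^2$. Hence Lemma \ref{regular}(i) gives
\begin{equation}\label{window}
E\ges(8-K'-C_0K^2)|x-\xi|^2\qquad\text{if }K\ges1 .
\end{equation}
Suppose now that $(t,\xi,Du(t,\xi))\in\cK$. For $x$ near $\xi$, the point $(t,x,Du)$ lies in a slightly larger compact subset of $\cE$. For the other $x$, $|q|$ is large when $K$ is large. In both cases $R\ges c\min\{|q|^2,|q|^\alpha\}\ges c'K^\alpha|x-\xi|^2$. Since $\alpha>1$,
\begin{equation}\label{gap}
E\ges(8-K'+c_0K^\alpha)|x-\xi|^2\qquad\text{if }K\ges K_0\text{ and }(t,\xi,Du(t,\xi))\in\cK .
\end{equation}
The positive constants $C_0,c_0,K_0$ depend only on $H$, $\cK$ and the spatial $C^2$ norm of $u$.

Take these constants for $u_0$, and enlarge $K_0\ges1$ so that $\int_{K_0}^\infty(c_0K^\alpha)^{-1}\md K<\ell/4$. Now fix $\tau\les(9C_0K_0)^{-1}$, so small that $A_0:=H_{pp}(t_0,\gamma(t_0),p_0)$ is invertible and has a negative eigenvalue. For \emph{every} $K_1\ges3K_0$ there is a smooth periodic function $K\ges K_0$ such that
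\begin{equation}\label{K}
\begin{gathered}
K'\les-C_0K^2\ \text{ on the windows},\qquad K'\les c_0K^\alpha\ \text{ on the gaps},\\
K=K_1\ \text{ on the middle third of each gap}.
\end{gathered}
\end{equation}
Indeed, let $K$ decrease linearly from $3K_0$ to $2K_0$ on each window. The choice of $K_0$ allows it to climb to $K_1$ during the first third of the next gap, and it descends to $3K_0$ during the last third. Translate time so that one of these middle thirds is $[t_1,1]$. Put $t_-=t_0\in(0,t_1)$, and choose $t_+\in(0,t_1)$ outside the windows.

\step2 Let $n\ges2$. We construct the torus and the motion on it. Let $\Phi_t$ be the flow of $\beta_{u_0}$ from time $0$, and let $M(t)=D\Phi_t(\gamma(0))$. Choose a planar unit circle $e(s)$, $s\in\T$, centered at the origin, such that
$$
\big\langle A_0^{-1}M(t_0)e'(s),M(t_0)e'(s)\big\rangle<0
$$
at $s=0$. Choose an open arc $P^*\ni0$ on whose closure this still holds, and a closed arc $P\subset P^*$ containing $0$ in its interior. For small $r>0$ and $t$ near $[0,t_1]$, set
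$$
X(t,s)=\Phi_t(\gamma(0)+re(s))=\gamma(t)+r\big(M(t)e(s)+O(r)\big).
$$
The matrices of positive determinant form a connected set. We may thus continue $M$ from a neighborhood of $[0,t_1]$ as a smooth periodic path of invertible matrices, and continue the remainder by a cutoff. This gives $X=\gamma+rY_r$ on $\T^2$, where $Y_r(t,s)$ is smooth in $(r,t,s)$ and $Y_0=M(t)e(s)$. For small $r$, the torus $\Sigma$ is embedded and misses $\Gamma$. Applying $M(t)$ to $e(s)$ and to a basis orthogonal to the plane of the circle gives a transversal frame.

Choose a smooth $F\ges0$ on $\T$ with $|F'|<1$ and zero set $P$. Put $f_t=\id+\vartheta_1(t)F$, where $\vartheta_1$ increases from $0$ near $t_1$ to $1$ near $1$. We would like to move points by $f_t$ during $[t_1,1]$. However, the corresponding momentum must have zero circulation in order to be a gradient. We achieve this with a small travelling wave, in the spirit of convex integration. Let $0\les\chi_0\les1$ be a nonzero smooth function supported in a closed arc disjoint from $P$, and put
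$$
\sigma_\theta(s)=s+\frac\eps2\chi_0(s)\sin\Big(\frac s\eps+\theta\Big),\qquad
\xi(t,s)=X\big(t,f_t(\sigma_{\theta(t)}(s))\big).
$$
For small $\eps$ each $\sigma_\theta$ is a diffeomorphism. The phase $\theta(t)$ is to be determined by
\begin{equation}\label{circ}
r^{-2}\int_\T\bp(t,\xi,\partial_t\xi)\cdot\partial_s\xi\md s=0,\qquad t\in[t_1,1].
\end{equation}

Since $\int_\T p(t)\cdot\partial_s\xi\md s=0$, the left-hand side of \eqref{circ} extends smoothly to $r=0$ as a function of $(r,t,\theta,\dot\theta)$. At $r=0$ it is affine in $\dot\theta$, with slope
$$
\int_\T w_t(\sigma_\theta)\,\partial_\theta\sigma_\theta\,\partial_s\sigma_\theta\md s
=\frac\eps8\int_\T w_t\chi_0^2\md s+O(\eps^2).
$$
Here $w_t(s)>0$ is the quadratic form $H_{pp}(t,\gamma,p)^{-1}$ evaluated on $\partial_s[Y_0(t,f_t(s))]$. Fix $\eps$ so small that the slope is positive for all $(t,\theta)$, and that $F>\eps$ on the arc supporting $\chi_0$.

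For small $r$, the implicit function theorem solves \eqref{circ} as $\dot\theta=\Theta(t,\theta)$. The function $\Theta$ is smooth and periodic in $\theta$, and it is the only root in a fixed large interval around $0$. For $t$ near $t_1$ or $1$, the choice $\dot\theta=0$ makes $\xi$ a family of orbits of $u_0$ with momentum $p(t)$. Thus $\Theta=0$ there. Solve this differential equation with $\theta(t_1)=0$, and set
$$
h_t=f_t\circ\sigma_{\theta(t)}\circ\sigma_0^{-1},\qquad t\in[t_1,1].
$$
The map $h_1$ equals $\id+F$ outside the arc supporting $\chi_0$. On that arc, $h_1>\id$ by the choice of $\eps$.

\step3 We complete the proof for $n\ges2$. By \eqref{circ}, the tangential part of the covector field $\bp(t,\xi,\partial_t\xi)-Du_0$ has a primitive on each loop. Extend this primitive affinely in the normal directions, using the normal part, and cut off near $\Sigma$. Adding the result to $u_0$ gives a smooth function $u$ with $Du=\bp(t,\xi,\partial_t\xi)$ on $\Sigma$ for $t\in[t_1,1]$. It equals $u_0$ near $\Gamma$ and for $t$ near $[0,t_1]$. Hence (a) holds, and (b) holds for small $r$.

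Next add a multiple of a nonnegative function that is supported in $t_1<t<1$, vanishes near $\Gamma$, and equals a nonzero function of $t$ alone near $\Sigma$. We can thereby make the two integrals in (c) equal, and adding a constant makes them zero. Neither operation changes $Du$ on $\Sigma\cup\Gamma$.

For small $r$, we have $(t,x,Du)\in\cK$ on $\Sigma\cup\Gamma$ outside the windows. Choose $K_1\ges3K_0$ larger than the threshold in \eqref{gap} for the final function $u$, and take $K$ from \eqref{K}. On $[t_1,1]$, property (d) follows from \eqref{gap} for $u$, since $K'=0$. On $[0,t_1]$, it follows from \eqref{window} and \eqref{gap} for $u_0$.

\step4 Let $n=1$. Repeat Steps 2 and 3 with the segment $e(s)=s$, $|s|\les4$, in place of the circle. Take $0\les F\les1$ with zero set $[-\frac12,\frac12]$. There is no circulation condition, so $\sigma_\theta$ is omitted. For small $r$ we obtain a function $u$ whose orbits include $X(t,s+\vartheta_1(t)F(s))$ for $|s|\les2$, and (b) holds for $|s|\les1$.

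Choose $\eps\in(0,1)$ with $F>\eps$ on $1\les|s|\les2$. Take a time interval in $(0,t_1)$ that avoids the windows. On it, Lemma \ref{paths} gives an admissible pair $(\xi,\pi)$ that first follows the orbit $X(t,1+\eps)$ and finally follows the orbit $X(t,-1-\eps)+1$, staying strictly between $X(t,1)$ and $X(t,-1)+1$. Add $(\pi-Du(t,\xi))(x-\xi)$, cut off near $\xi$, to $u$. Then $\xi$ becomes an orbit, and the orbits with $|s|\les1$ are unchanged.

The new return map is increasing. It sends $X(0,1)$ beyond $X(0,1+\eps)$, and $X(0,1+\eps)$ beyond $X(0,-1)+1$. It therefore moves forward every point outside $X(0,[-\frac12,\frac12])$. Take $\Sigma=\T^2$, with a new global coordinate $s$ that is constant along orbits during $[0,t_1]$ and vanishes at $\gamma(0)$. Adding a constant to $u$ gives (c).
\end{proof}

We next describe the perturbations of $u$ to be used. Let $d(t,x)$ be the distance from $x$ to the section of $\Sigma\cup\Gamma$ at time $t$, and put $\varphi=Kd^2$. This function is smooth near $\Sigma\cup\Gamma$. Fix a smooth function $\omega$ that equals $d^2$ near $\Sigma\cup\Gamma$ and satisfies $0<\omega\les d^2$ elsewhere.

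Choose disjoint open intervals $T_\pm\ni t_\pm$, with closures in $(0,t_1)$, such that (b) holds on the closures of $T_\pm\times P^*$. Put $\cO=(T_+\cup T_-)\times P^*$. Near $\Sigma$ we use coordinates
$$
x=X(t,s)+\sum_{i=1}^{n-1}y_iN_i(t,s).
$$
By subtracting multiples of $X_s$ from a transversal frame, we arrange that $\langle A^{-1}X_s,N_i\rangle=0$ on $\overline\cO$. Let $\zeta$ be a cutoff that equals $1$ near $\Sigma$ and is supported in this coordinate neighborhood, away from $\Gamma$. If $n=1$, the variables $y$ and $\nu$ are absent, and we set $\varphi=\omega=0$ and $\zeta=1$.

In these coordinates,
$$
\cH[u+w]-\cH[u]=\partial_tw+G(t,s,y,w_s,D_yw)
$$
for a smooth function $G(t,s,y,\pi,\nu)$. The orbits of $u+w$ satisfy $\dot s=G_\pi$ and $\dot y=G_\nu$. At $y=0$, $\pi=0$, $\nu=0$ we have $G_\nu=0$. On $\overline\cO$ we have $Ds=A^{-1}X_s/\langle A^{-1}X_s,X_s\rangle$, so that there, in addition,
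$$
G_\pi=0,\qquad G_{\pi\nu}=0,\qquad \det G_{\nu\nu}\ne0,\qquad G_{\pi\pi}=a:=\langle A^{-1}X_s,X_s\rangle^{-1}.
$$
Consequently, for small $\pi$, the equation $G_\nu(t,s,0,\pi,\nu)=0$ has a smooth solution $\nu(t,s,\pi)=O(\pi^2)$ on $\overline\cO$. The resulting tangential velocity is
\begin{equation}\label{velocity}
b(t,s,\pi):=G_\pi\big(t,s,0,\pi,\nu(t,s,\pi)\big)=a(t,s)\pi+O(\pi^2),\qquad \pm a>0\ \text{ on }\overline{T_\pm\times P^*}.
\end{equation}

For $g\in C_c^\infty(\cO)$, let $[g]:=\sup\big(|g|+|g_s|+|g_sg_{ss}|\big)$. When $[g]$ is small, define
\begin{equation}\label{potential}
u_g:=u+\zeta\,\big(g+\nu(t,s,g_s)\cdot y\big),\qquad V_g:=-\cH[u_g]-4\omega .
\end{equation}
Both functions are smooth, and $\Sigma$ and $\Gamma$ consist of orbits of $u_g$. On $\Sigma$, the velocity is $\dot s=b(t,s,g_s)$ in $\cO$ and is unchanged elsewhere. Let $L_g=\partial_t+\dot s\,\partial_s$ be the generator of this flow. Since $\nu=O(\pi^2)$ and $\nu_\pi=O(\pi)$, the gradient $q_g:=D_{s,y}(u_g-u)$ satisfies
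\begin{equation}\label{small}
|q_g|+|D_yq_g|\les C[g].
\end{equation}
It is essential below that $[g]$ can be small while $g_{ss}$ is large.

The next result reduces the construction of barriers to an inequality on $\Sigma$.

\begin{proposition}\label{barrier}
There are constants $\kappa,c_*,C_*>0$ and open intervals $S_\pm$, with closures in $T_\pm$, for which the following holds. Define on $\T^2$
$$
a^+=\begin{cases}-c_*&\text{on }S_-\times P^*,\\ C_*&\text{elsewhere},\end{cases}
\qquad
a^-=\begin{cases}c_*&\text{on }S_+\times P^*,\\ -C_*&\text{elsewhere}.\end{cases}
$$
Let $[g]\les\kappa$, $|k|\les\kappa$ and $\Psi\in C^\infty(\T^2)$, and let $W_\la$ solve \eqref{eq} with $V=V_g$.
\begin{itemize}
\item[\rm(i)] Suppose that $L_g\Psi\les0$, and that $\int\big(a^+\Psi_s^2-\rho(u_g+k)\big)\md\mu<0$ for every invariant probability measure $\mu$ of the flow on $\Sigma$. Then, as $\la\downarrow0$,
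$$
W_\la\les u_g+k\zeta+\omega+O(\sqrt\la)\qquad\text{on }\T^{1+n}.
$$
\item[\rm(ii)] Suppose that $L_g\Psi\ges0$, and that $\int\big(a^-\Psi_s^2-\rho(u_g+k)\big)\md\mu>0$ for every such $\mu$. Then
$$
W_\la\ges u_g+k\zeta-\varphi-\omega-O(\sqrt\la)\qquad\text{on }\T^{1+n}.
$$
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} We construct barriers for the undiscounted equation. For $j\in C^\infty(\T)$ with $|j|\les\kappa\les1$ and $j'\les1$, put
$$
B^+=u_g+k\zeta+j\omega,\qquad B^-=u_g+k\zeta-\varphi-j\omega,\qquad \eta=3-j'\ges2 .
$$
We claim that, if $\kappa$ is small, then for all such $g,k,j$,
\begin{equation}\label{margin}
\cH[B^+]+V_g\les-\eta\omega,\qquad \cH[B^-]+V_g\ges\eta\omega .
\end{equation}
This is trivial for $n=1$, so let $n\ges2$.

At any point, $\varphi$ is touched from above by $K|x-\xi(t)|^2$, where $\xi$ is an orbit of $u$ through a nearest point of $\Sigma\cup\Gamma$. If a test function touches from above a smooth function minus $\varphi$, its gradient is therefore obtained by replacing $\varphi$ with this quadratic function. We use this replacement wherever $\varphi$ is not smooth. Proposition \ref{torus}(d) then reads
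\begin{equation}\label{base}
\cH[u-\varphi]-\cH[u]\ges8\omega .
\end{equation}

The time derivative of $u_g$ cancels in \eqref{margin}. Outside fixed neighborhoods of $\Sigma$ and $\Gamma$, the remaining contributions of $g,k,j$ are $\pm j'\omega+O(\kappa)$, while $\omega$ is bounded below. This proves \eqref{margin} there. Near $\Gamma$ we have $u_g+k\zeta=u$ and $\omega=|x-\gamma(t)|^2$. Since $\gamma$ is an orbit, the term $\pm j\omega$ contributes $\pm j'\omega+O(\kappa\omega)$, which again suffices.

Near $\Sigma$ we have $\zeta=1$, and $\omega$ is comparable to $|y|^2$. The derivatives of $\varphi$ and $\omega$ in $t$ and $s$ are $O(|y|^2)$, and those in $y$ are $O(|y|)$. Both $G_\nu(t,s,y,0)$ and $G_\nu(t,s,y,q_g)$ vanish at $y=0$. By \eqref{small}, they are $O(|y|)$ and their difference is $O(\kappa|y|)$. Hence $\pm j\omega$ again contributes $\pm j'\omega+O(\kappa|y|^2)$. Suppressing $(t,s,y)$, we also obtain
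$$
\begin{aligned}
&G(q_g-D_{s,y}\varphi)-G(q_g)-G(-D_{s,y}\varphi)+G(0)\\
&\qquad=-\big(G_\nu(q_g)-G_\nu(0)\big)\cdot D_y\varphi+O(\kappa|y|^2)=O(\kappa|y|^2).
\end{aligned}
$$
So replacing $u$ by $u_g$ in \eqref{base} costs only $O(\kappa\omega)$. This proves \eqref{margin}.

\step2 We choose $j$. By \eqref{small}, near $\Sigma$ the function $G_\pi(t,s,y,D_{s,y}(B^\pm-u))$ differs from its value at $y=0$ by at most $C_1\sqrt\omega$. The constant $C_1$ is independent of $g,k,j$. On $\Sigma$ define the smooth functions
$$
\widetilde a^\pm=\frac12G_{\pi\pi}(t,s,0,q_g)\pm\frac{C_1^2}{2\eta}.
$$
Decreasing $\kappa$ if necessary, we find $c_*>0$ with $\pm G_{\pi\pi}(t,s,0,q_g)\ges4c_*$ on $T_\pm\times P^*$. If $S_\pm$ are sufficiently short, we can choose $j$ as above with $j'\les-C_1^2/c_*$ on $S_+\cup S_-$. Then $\widetilde a^+\les a^+$ and $\widetilde a^-\ges a^-$, for a constant $C_*$ independent of $g$ and $k$.

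\step3 We add the correctors, starting with (i). The smooth function $\Xi=\widetilde a^+\Psi_s^2-\rho(u_g+k)$ has negative integral against every invariant measure. By the Krylov--Bogolyubov argument, its averages along the flow $\phi_\tau$ of $L_g$ over $[0,T]$ are everywhere negative for large $T$. Therefore
$$
\chi:=\frac1T\int_0^T(T-\tau)\,\Xi\circ\phi_\tau\md\tau\qquad\text{satisfies}\qquad L_g\chi+\Xi<0 .
$$
By Proposition \ref{torus}(c), $\rho(t)u(t,\gamma(t))$ has a periodic primitive $\chi_\Gamma$; take $\chi_\Gamma=0$ if $n=1$. Set
$$
\psi=\sqrt\la\,\Psi+\la\chi,\qquad Z=B^++\zeta\psi+\la(1-\zeta)\chi_\Gamma .
$$

Near $\Sigma$, Taylor's formula and the inequality $C_1\sqrt\omega\,|\psi_s|\les\frac12\eta\omega+C_1^2\psi_s^2/(2\eta)$ give
$$
\begin{aligned}
\cH[Z]+V_g&\les-\tfrac12\eta\omega+L_g\psi+\widetilde a^+\psi_s^2+O(\la\sqrt\omega+\la^{3/2})\\
&\les-\omega+\la\rho Z+O(\la\sqrt\omega+\la^{3/2})\\
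&\les\la\rho Z+O(\la^{3/2}).
\end{aligned}
$$
Near $\Gamma$, we have $\cH[Z]+V_g\les-2\omega+\la\rho(t)u(t,\gamma(t))$, which gives the same bound. Elsewhere, the margin in \eqref{margin} absorbs all terms of size $O(\sqrt\la)$. Assertion (i) now follows from \eqref{error}. For (ii), use $B^-$ and $\widetilde a^-$ and reverse the inequalities.
\end{proof}

\section{Vanishing Discount Convergence and Convexity}

\begin{theorem}\label{main}
Under {\bf(H1)} and {\bf(H2)}, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $H(t,x,\cdot)$ is convex for every $(t,x)$.
\item[\rm(ii)] For every $V\in C^\infty(\T^{1+n})$, there is $c\in\R$ such that $W_\la-c/\la$ converges uniformly as $\la\downarrow0$.
\end{itemize}
If $n\ges2$, they are also equivalent to the following statement.
\begin{itemize}
\item[\rm(iii)] For every $V\in C^\infty(\T^{1+n})$ and all $x,x'$, the difference $W_\la(0,x)-W_\la(0,x')$ converges as $\la\downarrow0$.
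\end{itemize}
More precisely, if {\rm(i)} fails, there is $V\in C^\infty(\T^{1+n})$ such that $W_\la$ is uniformly bounded as $\la\downarrow0$, converges at every point of $\Gamma$, and converges at no point of $\Sigma$. Here $\Sigma$ and $\Gamma$ are the sets of Proposition \ref{torus}.
\end{theorem}

\begin{proof}
By Proposition \ref{convex}, (i) implies (ii), which implies (iii). Every time section meets $\Sigma$, and also meets $\Gamma$ if $n\ges2$. It thus suffices to prove the last assertion. We look for $V$ of the form \eqref{potential}.

Let $h^g_t$ be the flow on $\Sigma$ associated with $g$, and let $f^g=h^g_1$. For $s\in P^*$, put
$$
\bar u_g(s)=\int_0^1\rho(t)\,u_g\big(t,X(t,h_t^g(s))\big)\md t,\qquad
\Lambda_g^\pm(s)=\int_0^1\frac{a^\pm(t,h_t^g(s))}{(\partial_sh_t^g(s))^2}\md t .
$$
These orbits stay in $P^*$ until time $t_1$, so the numerators in $\Lambda_g^\pm$ depend only on $t$. All three quantities are therefore continuous in $s$ and in $g\in C^\infty$.

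\step1 We split $P$ into two arcs of fixed points. Since $\bar u_0(0)=0$, there are disjoint closed arcs $I_0,J_0$ in the interior of $P$ on which $|\bar u_0|<\kappa/2$. Denote their midpoints by $s_+$ and $s_-$. Fix a nonzero smooth function $\vartheta(t)\ges0$, supported in an interval in $T_+\setminus\overline{S_+}$. Let $\mathcal D$ be the Fr\'echet space of smooth functions of $s$ supported in a fixed compact subarc of $P^*$ that contains $P$ in its interior.

Choose $Q_0\in\mathcal D$ such that $Q_0'\ges0$ on $P$, with equality there exactly on $I_0\cup J_0$. Let $g=\vartheta Q_0$. By \eqref{velocity}, this perturbation moves points in the direction of the sign of $Q_0'$. That sign is nonnegative on a neighborhood of $P$, outside which $f-\id$ has a positive lower bound. Replacing $Q_0$ by a small positive multiple, we obtain
\begin{equation}\label{fixed}
[g]<\kappa,\qquad f^g\ges\id\ \text{ with equality exactly on }I_0\cup J_0,\qquad |\bar u_g|<\kappa\ \text{ on }I_0\cup J_0 .
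\end{equation}
Moreover, $\bar u_g(s_\pm)=\bar u_0(s_\pm)+Q_0(s_\pm)\int_0^1\rho\vartheta\md t$, and $Q_0(s_+)\ne Q_0(s_-)$. We can therefore choose the multiple so that these two averages differ. Exchanging the names of the arcs if necessary, we have
\begin{equation}\label{order}
\bar u_g(s_+)>\bar u_g(s_-).
\end{equation}

\step2 We make $\Lambda^+_g$ negative at $s_-$ and $\Lambda^-_g$ positive at $s_+$. For $\eps>0$, take a smooth family $\varsigma_t$ of increasing diffeomorphisms of $\R$ that fix $0$. We require that $\varsigma_t$ be the identity outside $[-1,1]$ and for $t$ outside a compact subset of $S_-$, and that $\varsigma_t'(0)=\eps$ on the middle third of $S_-$. For small $\delta>0$, the motion
$$
s\longmapsto s_-+\delta\,\varsigma_t\big((s-s_-)/\delta\big)
$$
is supported in $J_0$. By \eqref{velocity}, its velocity field equals $b(t,s,\pi_\delta)$ for a smooth function $\pi_\delta$ supported in $|s-s_-|\les\delta$. For fixed $\eps$, we have $\pi_\delta=O(\delta)$ and $\partial_s\pi_\delta=O(1)$.

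Fix a smooth function $\chi_1(s)$ of integral one, supported in the open subarc of $P$ between $I_0$ and $J_0$. Define $g_-\in C_c^\infty(S_-\times P^*)$ by
$$
\partial_sg_-=\pi_\delta-\chi_1\int\pi_\delta\md s .
$$
Then $[g_-]=O(\delta)$. The net motion across $S_-$ is the identity, except on the support of $\chi_1$, where the displacement is $O(\delta^2)$. Define $g_+$ in the same way, using $S_+$ and $s_+$.

Now let $g=\vartheta Q_0+g_++g_-$. The three terms have disjoint supports in time. Outside $S_\pm$, the derivative $\partial_sh_t^g(s_\pm)$ does not depend on $\eps$ or $\delta$. Thus, with $C$ independent of both,
$$
\Lambda_g^+(s_-)\les C-\frac{c_*|S_-|}{3\eps^2},\qquad \Lambda_g^-(s_+)\ges\frac{c_*|S_+|}{3\eps^2}-C .
$$
Fix $\eps$ so that the first bound is negative and the second is positive. The displacement created in Step 1 has a positive lower bound on each compact subarc between $I_0$ and $J_0$. We can therefore fix $\delta$ so small that \eqref{fixed} and \eqref{order} remain true.

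\step3 We introduce a complete space of perturbations. For the function $g$ of Step 2, choose
$$
-\bar u_g(s_+)<k_1<k_2<-\bar u_g(s_-),
$$
so that $|k_1|,|k_2|<\kappa$. For $Q\in\mathcal D$ near $Q_0$, write $g(Q)=\vartheta Q+g_++g_-$. By continuity, there are $c_1>0$, closed arcs $I_1\subset I_0$ and $J_1\subset J_0$, and an open neighborhood $\cN$ of $Q_0$ with the following properties. For $Q\in\overline\cN$ and $g=g(Q)$, we have $[g]\les\kappa$ and
\begin{equation}\label{uniform}
\begin{aligned}
&|\bar u_g|<\kappa,\quad |\Lambda_g^\pm|\les1/c_1&&\text{on }I_0\cup J_0,\\
&\Lambda_g^-\ges c_1,\quad \bar u_g+k_1\ges c_1&&\text{on }I_1,\\
&\Lambda_g^+\les-c_1,\quad \bar u_g+k_2\les-c_1&&\text{on }J_1.
\end{aligned}
\end{equation}
After shrinking $\cN$, we also have the following whenever $Q'\ges Q_0'$ on $P$:
\begin{equation}\label{zeros}
f^g\ges\id,\qquad \{s:f^g(s)=s\}=\{s\in P:Q'(s)=0\}\subset I_0\cup J_0 .
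\end{equation}
Indeed, $f^g>\id$ outside a small neighborhood of $I_0\cup J_0$, by continuity. Inside that neighborhood, the net motions due to $g_\pm$ are trivial, and the sign argument of Step 1 applies.

Let $\cQ_0$ consist of those $Q\in\cN$ with $Q'\ges Q_0'$ on $P$ for which the set in \eqref{zeros} is the union of two closed arcs $I\subset I_1$ and $J\subset J_1$. Arcs of fixed points can be shortened at will. To do so, add a small positive multiple of an element of $\mathcal D$ whose derivative on $P$ is nonnegative and vanishes exactly on the desired subarcs. In particular, $\cQ_0$ is nonempty. Its closure $\cQ$ in $\mathcal D$ is completely metrizable.

For every $Q\in\cQ$, the set in \eqref{zeros} is nonempty by compactness. Hence every invariant probability measure on $\Sigma$ is a mixture of the measures on the closed orbits through these fixed points. By the first line of \eqref{uniform}, Proposition \ref{barrier}(i) applies with $\Psi=0$ and $k=\kappa$, and Proposition \ref{barrier}(ii) applies with $\Psi=0$ and $k=-\kappa$. So for every $Q\in\cQ$, the solutions $W_\la$ are bounded as $\la\downarrow0$ and converge to $u$ on $\Gamma$.

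\step4 We show that each of the two properties
\begin{equation}\label{two}
\limsup_{\la\downarrow0}\max_\Sigma(W_\la-u_g)\les k_1,\qquad
\liminf_{\la\downarrow0}\min_\Sigma(W_\la-u_g)\ges k_2
\end{equation}
holds on a dense subset of $\cQ$. Fix $M_0>0$ with $c_1M_0^2>2\kappa$. Starting from any element of $\cQ_0$, make an arbitrarily small perturbation that keeps $I$ and shortens $J$, so that
$$
\epsilon_0:=4M_0|J|/|I|<c_1 .
$$
There is a smooth periodic function $\Psi_0$ such that
$$
\Psi_0'=-M_0\ \text{ on }J,\qquad \Psi_0'\les0\ \text{ outside }I,\qquad 0\les\Psi_0'\les\epsilon_0\ \text{ on }I .
$$
The map $f^g$ preserves each component of the complement of $I\cup J$ and moves its points forward. Therefore $\Psi_0\circ f^g\les\Psi_0$.

Let $\vartheta_0$ increase smoothly from $0$ near $t=0$ to $1$ near $t=1$, and define
$$
\Psi(t,h_t^g(s))=\Psi_0(s)+\vartheta_0(t)\big(\Psi_0(f^g(s))-\Psi_0(s)\big),\qquad 0\les t\les1 .
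$$
Then $\Psi$ is smooth on $\T^2$, and $L_g\Psi\les0$. Along the closed orbit through $s\in I\cup J$, we have $\Psi_s=\Psi_0'(s)/\partial_sh_t^g(s)$. The integral in Proposition \ref{barrier}(i) over this orbit, with $k=k_1$, is thus
$$
\Lambda_g^+(s)\Psi_0'(s)^2-\bar u_g(s)-k_1 .
$$
By \eqref{uniform}, it is at most $-c_1M_0^2+2\kappa<0$ on $J$, and at most $\epsilon_0^2/c_1-c_1<0$ on $I$. This proves the first property in \eqref{two}.

For the second, keep $J$ and shorten $I$, so that $\epsilon_0:=4M_0|I|/|J|<c_1$. Choose $\Psi_0$ with
$$
\Psi_0'=M_0\ \text{ on }I,\qquad \Psi_0'\ges0\ \text{ outside }J,\qquad -\epsilon_0\les\Psi_0'\les0\ \text{ on }J .
$$
The same interpolation gives $L_g\Psi\ges0$. By \eqref{uniform}, $\Lambda_g^-(\Psi_0')^2-\bar u_g-k_2>0$ on $I\cup J$. Proposition \ref{barrier}(ii), with $k=k_2$, gives the second property.

\step5 Let $\delta_0=(k_2-k_1)/3$. For each integer $N\ges1$, consider the sets
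$$
\begin{aligned}
&\Big\{Q\in\cQ:\ \max_\Sigma(W_\la-u_g)<k_1+\delta_0\ \text{ for some }\la\in(0,1/N)\Big\},\\
&\Big\{Q\in\cQ:\ \min_\Sigma(W_\la-u_g)>k_2-\delta_0\ \text{ for some }\la\in(0,1/N)\Big\}.
\end{aligned}
$$
They are open by \eqref{error}, because $u_{g(Q)}$ and $V_{g(Q)}$ depend continuously on $Q$. They are dense by Step 4. By Baire's theorem, some $Q$ belongs to all of them. The potential $V_{g(Q)}$ is smooth, and at every point of $\Sigma$,
$$
\limsup_{\la\downarrow0}W_\la-\liminf_{\la\downarrow0}W_\la\ges\delta_0 .
$$
Boundedness and convergence on $\Gamma$ were proved in Step 3.
\end{proof}

Although {\bf(H1)} requires superlinear growth, the construction uses only bounded gradients. It therefore applies to games with bounded coefficients.

\begin{corollary}\label{game}
Assume {\bf(H1)} and {\bf(H2)}, and suppose that $H$ is not convex in $p$. There are $R_1,R_2>0$ and $V\in C^\infty(\T^{1+n})$ with the following property. Consider the game in which the maximizer chooses $|p_s|\les R_1$, the minimizer chooses $|v_s|\les R_2$, the state satisfies $\dot x_s=v_s$ with $x_t=x$, and the payoff is
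$$
\int_t^\infty\exp\Big(-\la\int_t^s\rho(r)\md r\Big)\big(H(s,x_s,p_s)-p_s\cdot v_s+V(s,x_s)\big)\md s .
$$
Its lower Hamiltonian equals $H+V$ for gradients of norm at most $R_1$. As $\la\downarrow0$, its lower value is bounded, converges on $\Gamma$, and converges at no point of $\Sigma$.
\end{corollary}

\begin{proof}
By \eqref{small}, there is $R_1$ such that all the barriers in Proposition \ref{barrier} have spatial gradients of norm at most $R_1$ once $\la$ is small. Let $R_2$ bound $|H_p|$ for $|p|\les R_1$. As in Evans and Souganidis \cite{ES}, the function
$$
\widetilde H(t,x,q)=\max_{|p|\les R_1}\min_{|v|\les R_2}\big\{H(t,x,p)+v\cdot(q-p)\big\}
$$
is Lipschitz and equals $H$ for $|q|\les R_1$. Comparison and \eqref{error} hold for $\widetilde H$, and the same barriers are valid. The proof of Theorem \ref{main} thus gives a smooth $V$ for which the solutions associated with $\widetilde H$ have the stated behavior.

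For each $\la>0$, the game satisfies assumptions (A3) and (H1)--(H4) of \cite{HW}, with zero diffusion and dissipativity constant zero. By the main theorem of that paper, its lower value is the unique bounded viscosity solution of \eqref{eq}, with $\widetilde H$ in place of $H$, on $[0,\infty)\times\R^n$. By uniqueness it is periodic, and so it is the solution just considered.
\end{proof}

\begin{remark}
Theorem \ref{main} applies when $H=H(p)$ and $\rho\equiv1$, in which case only the payoff depends on time. It also applies to $H=\frac12|p|^2+H_1(t,x,p)$ for any smooth compactly supported $H_1$ that destroys convexity. Such an $H_1$ can have arbitrarily small support and arbitrarily small $C^1$ norm.
\end{remark}

\begin{remark}
In our examples $\la W_\la\to0$, so the long-run average exists and the divergence occurs in the next term. We do not assert that the potentials are small, generic in $C^\infty(\T^{1+n})$, or real analytic. For $n=1$ the solutions diverge at every point, but we leave open whether statement {\rm(iii)} alone implies convexity.
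\end{remark}

\end{document}
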